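# On the exact misdetection probability of likelihood penalization methods in large sensor networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the number of sources from $N$ samples of an array of $M$ sensors. The data are complex Gaussian, the noise is white with unknown power, the number of sources is fixed, and $M/N\to c_\infty\in(0,1)$. Likelihood penalization (LP) methods are known to be consistent when all signal-to-noise ratios (SNRs) exceed $\sqrt{c_\infty}$ and the slope of the penalty lies in a certain window. Inside this window, we compute their probabilities of overestimation and underestimation up to a factor $1+o(1)$. We then consider at most $K$ sources of SNR at least $\theta>\sqrt{c_\infty}$, with $K$ and $\theta$ given and arbitrary steering vectors. We obtain, to the same precision, the smallest worst-case misdetection probability over all deterministic penalties, and over all estimators. Their ratio converges to an explicit constant larger than one, and an explicit correction of the LP method attains the optimum.**

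## I. Introduction

LP methods, such as the AIC and MDL estimators of Wax & Kailath [1], select the number of sources by maximizing the sum of a log-likelihood and a penalty. Vallet, Loubaton & Mestre [2] analysed them when $M$ and $N$ grow at the same rate and the number of sources is fixed. They proved that the first local maximum of the cost function is strongly consistent if the slope of the penalty belongs to an explicit window.

This result has since been extended. Bai, Choi & Fujikoshi [3] treated non-Gaussian data, Chakraborty, Mukherjee & Chakrabarti [4] obtained weak consistency at every SNR above the detectability threshold, and Hu et al. [5] allowed $o(N^{1/3})$ sources. These theorems do not give the size of the error.

Gaussian and Tracy–Widom approximations of the error are available [6], [7], but they describe typical fluctuations, whereas inside the window an error is a large deviation. The closest works are those of Bianchi et al. [8], who found the error exponents of the likelihood ratio test for one source, and of Guionnet & Husson [9], who proved a large deviation principle for finitely many extreme eigenvalues. Both determine probabilities up to a factor $e^{o(N)}$.

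The purpose of this paper is to reach the precision $1+o(1)$ in the setting of [2], and to decide whether LP methods are optimal at this precision.

- Theorem 2 gives equivalents of both error probabilities throughout the window, with or without ties among the SNRs.
- Theorem 3 gives the optimal trade-off between the two worst-case errors, among all tests of $k-1$ against $k$ sources of SNR at least $\theta$.
- Theorem 4 gives the minimax misdetection probability for at most $K$ such sources, and an estimator attaining it. The best deterministic penalty loses an explicit factor, which grows geometrically with $K$.

The optimality statements concern unstructured steering vectors. They do not cover methods that exploit a known array geometry.

Several ideas are borrowed. The rate functions below are those of [8]. Forrester [10] obtained the prefactor of an eigenvalue tail in pure noise from the fluctuations of the characteristic polynomial. Lemma 1 is an exact form of a classical approximation of the eigenvalue density (James [11]). The linear statistic in our correction is the one which, by Onatski, Moreira & Hallin [12], governs detection below the threshold.

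Section II presents the model. Section III collects the random matrix results, and Section IV contains the main theorems. Section V evaluates the formulas on an example.

## II. Model and problem's statement

We observe $\mathbf Y=\mathbf A\mathbf S+\mathbf V\in\mathbb C^{M\times N}$, whose columns are independent $\mathcal{CN}(0,\mathbf{A\Gamma A}^*+\sigma^2\mathbf I)$ vectors. The number of sources is the rank $K$ of $\mathbf{A\Gamma A}^*$. Its nonzero eigenvalues are $\sigma^2\theta_1\ge\dots\ge\sigma^2\theta_K$, and the SNRs $\theta_i$ may depend on $N$. Throughout, $M/N\to c_\infty\in(0,1)$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ be the eigenvalues of $\mathbf{YY}^*/N$, and let $\hat\sigma_k^2$ be the mean of the $M-k$ smallest. The cost function is $\hat J_N=\hat L_N+P_N$, where the penalty $P_N$ is deterministic (the value $-\infty$ is allowed) and
$$\hat L_N(k)=\frac1M\sum_{i>k}\log\hat\lambda_i-\frac{M-k}{M}\log\hat\sigma_k^2 .$$
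As in [2], the LP estimator is $\hat K=\min\{k\ge0:\hat J_N(k)>\hat J_N(k+1)\}$, with $\hat J_N(M)=-\infty$. Setting $T_k=\hat\lambda_k/\hat\sigma_k^2$, we have
$$M\big(\hat L_N(k)-\hat L_N(k-1)\big)=(M-k+1)\log\frac{M-k+T_k}{M-k+1}-\log T_k. \tag{1}$$
The right-hand side increases with $T_k\ge1$. A penalty therefore amounts to a list of thresholds $x_k$, at which (1) equals $M(P_N(k-1)-P_N(k))$. The estimator runs the tests $T_k\ge x_k$ for $k=1,2,\dots$ and counts the successes before the first failure.

When studying the $k$-th test, we put
$$n=M-k,\qquad \nu=N-k,\qquad c=n/\nu,\qquad \psi(u)=\frac{(1+u)(u+c)}u,\qquad x^+=\psi(\sqrt c).$$
*All constants are evaluated at this $c$, not at its limit.* We write $\sim$ when a ratio tends to one. The window of [2] corresponds to thresholds converging to a point of the limiting interval $(x^+,\psi(\theta_K))$.

For $x=\psi(u)$ with $u>\sqrt c$, and for $\theta>\sqrt c$, define
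$$I_0(x)=u-\frac cu+(1-c)\log\frac{u+c}{1+u}-(1+c)\log u+c\log c,$$
$$I_\theta(x)=\frac{x}{1+\theta}-1-\frac cu+(1-c)\log\frac{1+\theta}{1+u}+c\log\frac\theta u .$$
Their slopes are
$$a=I_0'(x)=\frac u{u+c}-\frac1{1+u},\qquad b=-I_\theta'(x)=\frac1{1+u}-\frac1{1+\theta}.$$
Both functions are convex and nonnegative. They vanish at $x^+$ and $\psi(\theta)$ respectively, and $I_\theta(x)$ increases with $\theta>u$. For $u\le t\le\infty$ we also set
$$\gamma(t)=-\log\Big(1-\frac c{ut}\Big)-\frac c{ut},\qquad \rho(t)=\frac{t-u}{t-c/u}\,e^{ax/t}.$$
Since $ax=u-c/u$, we have $\log\rho(t)=-\sum_{m\ge2}(u^m-(c/u)^m)/(mt^m)$. Hence $\rho$ increases strictly to $\rho(\infty)=1$.

## III. Random matrix theory results

All our statistics are scale invariant, so we work with $l_i=N\hat\lambda_i/(\nu\sigma^2)$. An event is called *negligible* if its probability is $O(e^{-\epsilon N^2})$ for some $\epsilon>0$.

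### A. Pure noise case

Let $\mathbb E_0$ refer to the eigenvalues $t_1>\dots>t_n$ of $\mathbf{XX}^*/\nu$, where $\mathbf X$ is $n\times\nu$ standard complex Gaussian. Their empirical distribution approaches the Marchenko–Pastur law $\mu$ of ratio $c$, and $t_1-x^+\to0$. For $x=\psi(u)$,
$$\int\frac{d\mu(t)}{x-t}=\frac1{u+c},\qquad c\int\log(x-t)\,d\mu(t)=\frac cu+\log u-(1-c)\log(u+c). \tag{2}$$
Put $\xi(h)=\sum_mh(t_m)-n\int h\,d\mu$.

**Theorem 1** (Bai & Silverstein [13]). *For functions analytic near the limiting support, the variables $\xi(h)$ are asymptotically jointly Gaussian and centred. The covariance of $\xi(h)$ and $\xi(\tilde h)$ is $\frac14\sum_{m\ge1}mh_m\tilde h_m$, where $h(1+c+2\sqrt c\cos\phi)=\sum_{m\ge0}h_m\cos m\phi$.*

By Cauchy's formula and [13, Lemma 1.1], the functions may depend on $N$ if they converge uniformly on a complex neighbourhood of the support.

Fix $x'>\lim x^+$, smaller than the limits of the thresholds under study, and set
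$$h_y(t)=\log\big(1-\min(t,x')/y\big),\qquad \zeta=\sum_mt_m-n .$$
Since $\psi(u)-1-c-2\sqrt c\cos\phi=u\,|1-\sqrt c\,e^{i\phi}/u|^2$, the asymptotic covariances are
$$\operatorname{Cov}\big(\xi(h_{\psi(u)}),\xi(h_{\psi(t)})\big)=-\log\Big(1-\frac c{ut}\Big),\quad \operatorname{Cov}\big(\xi(h_{\psi(u)}),\zeta\big)=-\frac cu,\quad \operatorname{Var}\zeta=c. \tag{3}$$

For $y\ge y_0>x'$, $\xi(h_y)$ is an $O(1)$-Lipschitz function of $\mathbf X$, and $\zeta$ is a centred Gamma variable. By Gaussian concentration, their exponential moments of any fixed order are bounded uniformly in $y$. These moments therefore converge to the Gaussian ones. Deviations of order $N$ are negligible.

We also use noise matrices of size $(n+1)\times(\nu+1)$, keeping the normalization $1/\nu$ and the centring $n\int h\,d\mu$. The covariances are unchanged, but
$$\mathbb E_0\,\xi(h_{\psi(t)})=\log\big(t/\psi(t)\big)+o(1). \tag{4}$$
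Indeed, the two one-point densities differ by the square of the $n$-th orthonormal Laguerre function. By the three-term recurrence, its moments converge to those of the arcsine law on the support. The arcsine mean of $h_{\psi(t)}$ is its constant cosine coefficient, which gives (4).

### B. Perturbation by a small number of sources

Write $\mathbf Y$, up to a rotation, as a diagonal matrix times a standard Gaussian matrix. Then each $l_i$ is nondecreasing in each SNR.

If the $\theta_i$ converge in $(\sqrt{c_\infty},\infty]$, then $1/l_i-1/\psi(\theta_i)\to0$ in probability. For fixed SNRs this is [14]. The general case follows by monotonicity and, for the upper bounds on the $l_i$, by deleting the rows whose SNR diverges.

With at most $k$ sources, the eigenvalues $\tilde t_j$ of an $n\times N$ pure noise block satisfy $\tilde t_{j+k}\le l_{j+k}\le\tilde t_j$. Hence, whatever the SNRs, deviations of order $N$ remain negligible for the sum of $l_{k+1},\dots,l_M$. The same holds for their linear statistics with a monotone Lipschitz function that is constant beyond $x'$.

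For an $m\times L$ Gaussian matrix with column covariance $\mathbf\Pi^{-1}$ and normalization $1/\nu$, the ordered eigenvalues have density [15]
$$w_{m,L}(l;\mathbf\Pi)=\frac{\nu^{mL}(\det\mathbf\Pi)^L}{\prod_{i=1}^m(m-i)!\,(L-i)!}\,\Delta(l)^2\prod_il_i^{L-m}\;\mathbb E\,e^{-\nu\operatorname{Tr}\mathbf\Pi\mathbf U^*\operatorname{diag}(l)\mathbf U}, \tag{5}$$
where $\Delta$ is the Vandermonde determinant and $\mathbf U$ is Haar unitary. From now on $p_i=1/(1+\theta_i)$, and $\mathbf\Pi$ is the diagonal matrix of the $p_i$ of the sources.

**Lemma 1.** *With $j$ sources, the ordered eigenvalues $(l,t)=(l_1,\dots,l_j,t_1,\dots,t_{M-j})$ have density*
$$w_{j,N}(l;\mathbf\Pi)\;w_{M-j,N-j}(t;\mathbf I)\;\prod_{i,m}\frac{1-t_m/l_i}{1-p_i}\;R(l,t),\qquad 0\le R\le1. \tag{6}$$
*For fixed $j$ and $\epsilon>0$, $R\to1$ uniformly on the set where $l_j-t_1\ge\epsilon$ and $\nu^{-1}\sum_m(l_j-t_m)^{-1}\le1-p_j-\epsilon$.*

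*Proof:* Let $\mathbf B=\mathbf I-\mathbf\Pi$. Split the first $j$ columns of an $M\times M$ Haar matrix into a $j\times j$ block $\mathbf U_1$ and a lower block $\mathbf U_2$. The expectation in (5), for the full matrix, is $e^{-\nu(\sum l_i+\sum t_m)}$ times
$$\mathbb E\exp\big(\nu\operatorname{Tr}\mathbf B\mathbf U_1^*\operatorname{diag}(l)\mathbf U_1+\nu\operatorname{Tr}\mathbf B\mathbf U_2^*\operatorname{diag}(t)\mathbf U_2\big). \tag{7}$$
The two dimensions of $\mathbf U_2$ add up to $M$. It is therefore uniform on $\{\mathbf U_2^*\mathbf U_2<\mathbf I\}$, with density $\pi^{-j(M-j)}\prod_{i\le j}(M-i)!/(j-i)!$ (see [16]).

Put $\mathbf X=\sqrt\nu\,\mathbf U_2\mathbf B^{1/2}$. Then $\sqrt\nu\,\mathbf U_1\mathbf B^{1/2}=\mathbf Q(\nu\mathbf B-\mathbf X^*\mathbf X)^{1/2}$, with $\mathbf Q$ Haar and independent of $\mathbf X$. In terms of $\mathbf G=\mathbf X\mathbf Q^*$, the exponent in (7) is
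$$\nu\operatorname{Tr}\operatorname{diag}(l)\mathbf{QBQ}^*-\sum_{i,m}(l_i-t_m)|G_{mi}|^2 .$$
So (7) equals
$$\prod_{i\le j}\frac{(M-i)!}{(j-i)!}\cdot\frac{\mathbb E\big[e^{\nu\operatorname{Tr}\operatorname{diag}(l)\mathbf{QBQ}^*}\,\mathbb P(\mathbf G^*\mathbf G<\nu\mathbf{QBQ}^*\mid\mathbf Q)\big]}{\det(\nu\mathbf B)^{M-j}\prod_{i,m}(l_i-t_m)},$$
where the $G_{mi}$ are now independent $\mathcal{CN}(0,(l_i-t_m)^{-1})$ variables. Inserting this in (5) gives (6), with $R$ a weighted average of the conditional probability.

In particular, $\mathbb P(\|\mathbf G\|^2<\nu(1-p_j))\le R\le1$. On the stated set, the $j\times j$ matrix $\mathbf G^*\mathbf G/\nu$ has mean at most $(1-p_j-\epsilon)\mathbf I$ and entries of variance $O(1/\nu)$. Hence $R\to1$. ∎

Suppose that the SNRs stay above $\sqrt{c_\infty}+\epsilon$ and that $l_j\ge y_0>x'$. By Lemma 1, the law of $t$ given $l$ is the pure noise law reweighted by $\Omega/\mathbb E_0\Omega$, where
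$$\Omega=R\,\mathbb 1_{\{t_1<l_j\}}\prod_{i\le j}\Big[e^{-n\int h_{l_i}d\mu}\prod_m\Big(1-\frac{t_m}{l_i}\Big)\Big]\ \le\ \exp\sum_{i\le j}\xi(h_{l_i}). \tag{8}$$
Under the pure noise law, the ratio of the two sides of (8) tends to one in probability, uniformly in $l$. Indeed, $t_1<x'$ with probability tending to one, and (2) gives
$$c\int\frac{d\mu(t)}{l_j-t}<\frac{\sqrt c}{1+\sqrt c}<1-p_j .$$
Thus $\mathbb E_0\Omega$ is bounded away from $0$ and $\infty$. Note that $R\to1$ also holds if one $t_m$ leaves the bulk but stays at a fixed distance below $l_j$.

**Lemma 2.** *Consider $k$ sources whose SNRs converge in $(\sqrt{c_\infty},\infty)$, and let $y_1$ converge in $(x',\lim\psi(\theta_k))$. For $j\le k$,*
$$\mathbb P(l_j\le y_1)\le N^C\exp\Big(-\nu\sum_{i=j}^kI_{\theta_i}(y_1)\Big).$$

*Proof:* Use $R\le1$, Stirling's formula and $\operatorname{Tr}\mathbf\Pi\mathbf U^*\operatorname{diag}(l)\mathbf U\ge\sum p_il_i$. The density (6) is at most $N^C\Delta(l)^2w_{n,\nu}(t;\mathbf I)\prod_iF_i(l_i)$, where
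$$F_i(y)=e^\nu p_i^\nu(1-p_i)^{-n}\,y^{\nu-n}e^{-\nu p_iy}\prod_m(y-t_m).$$
On our event $t_1<y_1$, and $F_i$ is log-concave on $(t_1,\infty)$. Write $y_1=\psi(u_1)$. Outside a negligible event, (2) gives $(\log F_i)'(y_1)\ge\nu((1+u_1)^{-1}-p_i-\epsilon)>0$. So, with $\bar l_i=\max(l_i,y_1)$,
$$F_i(l_i)\le F_i(\bar l_i)\le\exp\big(-\nu I_{\theta_i}(\bar l_i)+\xi(h_{\bar l_i})\big).$$
Integrate over $t$ using the exponential moments. Then integrate over $l$, using that $I_{\theta_i}$ is nonnegative and grows linearly. ∎

## IV. Asymptotic behaviour of LP methods

### A. Exact error probabilities

Define
$$A_k(x)=\frac{e^{-\nu I_0(x)}}{2\pi\nu\sqrt c\;a\,(1-c/u^2)^2}\exp\Big(\frac{2ax}u+\frac{a^2x^2}{2c}\Big)$$
and, with $\theta=\theta_k$,
$$B_k(x;\theta_1,\dots,\theta_k)=\frac{\nu^{k-3/2}\,D\,e^{-\nu I_\theta(x)}\exp\big(\frac{b^2x^2}{2c}-\frac{bx}u\big)}{(k-1)!\;b\,(1+\theta)^k\sqrt{2\pi(1-c/u^2)}}\prod_{i<k}\frac{(\psi(\theta_i)-x)(\theta_i-u)}{(1+\theta_i)\,e^{bx/\theta_i}} .$$
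Here
$$D=\mathbb E\exp\Big(-\nu\sum_{i<k}\omega_id_i\Big),\qquad d_i=(p_k-p_i)(\psi(\theta_i)-x),$$
and $\omega$ is uniform on the probability simplex of $\mathbb R^k$.

For equal SNRs, $D=1$. If exactly $q$ of them equal $\theta_k$ and the others stay away from it, then $D\sim\frac{(k-1)!}{(q-1)!}\prod_{i\le k-q}(\nu d_i)^{-1}$. In that case $B_k$ has order $\nu^{q-3/2}e^{-\nu I_\theta(x)}$.

We treat at once the tests $T_k\ge x+S/\nu$, where
$$S=r_0+r_1\Xi+\sum_{i<k}g\big(\hat\sigma_k^2/\hat\lambda_i\big),\qquad \Xi=\sum_{j>k}h_x\big(\hat\lambda_j/\hat\sigma_k^2\big)-n\int h_x\,d\mu .$$
The numbers $r_0,r_1$ converge, and $g$ converges uniformly to a continuous function on $[0,1]$. The LP test is the case $S=0$. For $m=1,2$, let
$$S_m=r_0+r_1\Xi_m+\sum_{i<k}g\big(1/\psi(\theta_i)\big),$$
where $\Xi_m$ is Gaussian with mean $m\gamma(u)+\sum_{i<k}\gamma(\theta_i)$ and variance $\gamma(u)$.

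**Proposition 1.** *Fix $k\ge1$, and let $x=\psi(u)$ with $u\to u_\infty\in(\sqrt{c_\infty},\infty)$.*

*(a) With $k-1$ sources whose SNRs converge in $(u_\infty,\infty]$,*
$$\mathbb P(T_k\ge x+S/\nu)\sim A_k(x)\prod_{i<k}\rho(\theta_i)\;\mathbb Ee^{-aS_2}.$$

*(b) With $k$ sources whose SNRs converge in $(u_\infty,\infty)$,*
$$\mathbb P(T_k<x+S/\nu)\sim B_k(x;\theta_1,\dots,\theta_k)\;\mathbb Ee^{bS_1}.$$

*(c) Conditionally on either event, $\nu(T_k-x)$, $\Xi$ and $\zeta$ are tight. Moreover $1/l_i-1/\psi(\theta_i)\to0$ for $i<k$, $l_{k+1}-x^+\to0$, and the empirical distribution of $l_{k+1},\dots,l_M$ approaches $\mu$, all in probability.*

*Proof:* Write $l'=(l_1,\dots,l_{k-1})$, $y=l_k$, $t=(l_{k+1},\dots,l_M)$ and $\tau=\nu(y-x)$. The test succeeds when $\tau\ge W$, where
$$W=x\zeta/c+(1+\zeta/n)S .$$
Both $h_x$ and $th_x'(t)$ are bounded, so $|W|\le C(1+|\xi(h_x)|+|\zeta|)$. Fix a small $\delta>0$. The event $|W|>\delta\nu$ is negligible.

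By (2), $\int t(x-t)^{-1}d\mu=1/u$. A Taylor expansion then gives $\Xi=\xi(h_x)+\zeta/u+o(1)$ in probability under the pure noise law.

Let $\mathbb E_m$ denote the Gaussian limit of that law, tilted by $\exp(m\xi(h_x)+\sum_{i<k}\xi(h_{\psi(\theta_i)}))$ and normalized. By (3), under $\mathbb E_m$:

- $\Xi$ has the law of $\Xi_m$;
- $\zeta$ is independent of $\Xi$, with mean $-mc/u-\sum_{i<k}c/\theta_i$ and variance $c$.

Hence
$$\mathbb E_me^{zW}=\exp\Big(\frac{z^2x^2}{2c}-\frac{mzx}u-\sum_{i<k}\frac{zx}{\theta_i}\Big)\,\mathbb Ee^{zS_m}. \tag{9}$$
The normalizing constant of this tilt, divided by that of the tilt with $m=0$, is
$$N_m=(1-c/u^2)^{-m^2/2}\prod_{i<k}\big(1-c/(u\theta_i)\big)^{-m}. \tag{10}$$
We also use the identity
$$\psi(\theta_i)-x=(\theta_i-u)\big(1-c/(u\theta_i)\big). \tag{11}$$

*Proof of (a).* We may restrict to $y\ge x-\delta$, so that all entries of $l'$ are at least $x-\delta$. Given $l'$, the vector $(y,t)$ has the $(n+1)\times(\nu+1)$ pure noise law, reweighted as in (8). By (5),
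$$w_{n+1,\nu+1}(y,t;\mathbf I)=\frac{\nu^{n+\nu+1}}{n!\,\nu!}\,y^{\nu-n}e^{-\nu y}\prod_m(y-t_m)^2\;w_{n,\nu}(t;\mathbf I).$$
By Stirling's formula and (2), the factor in front of $w_{n,\nu}$ is at most
$$\frac{1+o(1)}{2\pi\sqrt c}\exp\big(-\nu I_0(y)+2\xi(h_y)\big),$$
with equality when $t_1<x'$.

Convexity gives $\nu I_0(y)\ge\nu I_0(x)+a\tau$, and the difference tends to zero for fixed $\tau$. Also $\mathbb 1_{\{\tau\ge W\}}\le\min(1,e^{2a(\tau-W)})$. Integrate over $t$ using Hölder's inequality. The conditional density of $\tau$ on our event is then at most
$$C\nu^{-1}e^{-\nu I_0(x)}e^{-a|\tau|},$$
uniformly in $l'$.

We can therefore apply dominated convergence, and replace $1/l_i$ by $1/\psi(\theta_i)$. The eigenvalue $y$ contributes $\prod_i(1-x/\psi(\theta_i))$ to $\Omega$. By (4), the normalizer $\mathbb E_0\Omega$ contains the factor $\prod_i\theta_i/\psi(\theta_i)$. Since $\int_W^\infty e^{-a\tau}d\tau=e^{-aW}/a$, the probability is equivalent to
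$$\frac{e^{-\nu I_0(x)}}{2\pi\nu\sqrt c\,a}\prod_{i<k}\frac{\psi(\theta_i)-x}{\theta_i}\;N_2\;\mathbb E_2e^{-aW}.$$
Now (9)–(11) give (a).

*Proof of (b).* By Lemma 2, the region $y<x-\delta$ is exponentially less likely than the claimed equivalent, because $D\ge N^{-C}$. So we restrict to $|y-x|\le\delta$.

Let $\mathbf v$ be uniform on the unit sphere of $\mathbb C^k$, and let $\mathbf\Pi_{\mathbf v}$ be the compression of $\mathbf\Pi$ to $\mathbf v^\perp$. Conditioning in (5) on the eigenvector attached to $y$ gives
$$w_{k,N}(l',y;\mathbf\Pi)=\frac{\nu^{N+k-1}y^\nu\prod_{i<k}(l_i-y)^2}{(k-1)!\,(N-1)!}\;\mathbb E_{\mathbf v}\Big[\frac{e^{-\nu y\mathbf v^*\mathbf\Pi\mathbf v}(\det\mathbf\Pi)^N}{(\det\mathbf\Pi_{\mathbf v})^{N-1}}\,w_{k-1,N-1}(l';\mathbf\Pi_{\mathbf v})\Big].$$

Consider the auxiliary model with $M-1$ sensors, $N-1$ samples and $k-1$ sources described by $\mathbf\Pi_{\mathbf v}$. Its noise block is again $n\times\nu$. Let $\varphi_{\mathbf v}(l')$ be the density of its $k-1$ largest eigenvalues, and $\Omega_{\mathbf v}$ its weight (8). Apply Lemma 1 to both models, and use Stirling's formula and (2). The density of $(l',y,t)$ is $1+o(1)$ times
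$$\frac{\nu^{k-1/2}e^{-\nu I_\theta(y)}}{\sqrt{2\pi}\,(k-1)!}\prod_{i<k}(l_i-y)^2\;\mathbb E_{\mathbf v}\Big[e^{-\nu Q_y(\mathbf v)}\frac{(\det\mathbf\Pi)^k}{(\det\mathbf\Pi_{\mathbf v})^{k-1}}\frac{\varphi_{\mathbf v}(l')}{\mathbb E_0\Omega_{\mathbf v}}\Big]\,\Omega\,w_{n,\nu}(t;\mathbf I). \tag{12}$$
Here, if $\tilde p_i\in[p_i,p_{i+1}]$ are the eigenvalues of $\mathbf\Pi_{\mathbf v}$,
$$Q_y(\mathbf v)=\sum_{i<k}\big(\Phi_y(p_i)-\Phi_y(\tilde p_i)\big),\qquad \Phi_y(z)=yz-\log z+c\log(1-z).$$

We next integrate over $\mathbf v$. The vector $\omega=(|v_i|^2)$ is uniform on the simplex. Put
$$e(\mathbf v)=\sum_{i<k}(\tilde p_i-p_i)=\sum_{i<k}\omega_i(p_k-p_i),$$
which is comparable to $\sum\omega_id_i$. For $z\le p_k$ we have $-\Phi_y'(z)\ge\psi(\theta_k)-y$. Hence $Q_y\ge\epsilon\sum\omega_id_i$ for a fixed $\epsilon\in(0,1)$. The identity $\det\mathbf\Pi_{\mathbf v}=\det\mathbf\Pi\cdot\mathbf v^*\mathbf\Pi^{-1}\mathbf v$, and its analogue for $\mathbf I-\mathbf\Pi$, give
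$$Q_y=-y\,e(\mathbf v)+\log\Big(1+\sum_{i<k}\omega_i\frac{p_k-p_i}{p_i}\Big)-c\log\Big(1-\sum_{i<k}\omega_i\frac{p_k-p_i}{1-p_i}\Big).$$
Therefore $Q_y=\sum\omega_id_i+O\big(e(\mathbf v)^2+|y-x|\,e(\mathbf v)\big)$.

The substitution $\omega_i\mapsto\epsilon\omega_i$, $i<k$, shows that $\mathbb E\exp(-\epsilon\nu\sum\omega_id_i)\le\epsilon^{1-k}D$. Thus $\mathbb E_{\mathbf v}e^{-\nu Q_y}\le CD$. The same bound with $\epsilon/2$ shows that the region $\nu\sum\omega_id_i>L$ contributes at most $Ce^{-\epsilon L/2}D$. So, for fixed $\tau$, we have $\mathbb E_{\mathbf v}e^{-\nu Q_y}\sim D$, and only vectors with $\tilde p_i-p_i\to0$ contribute.

Under $\varphi_{\mathbf v}$ the $l_i$ have uniformly bounded moments, and for the contributing vectors $l_i-\psi(\theta_i)\to0$. Convexity gives $\nu I_\theta(y)\ge\nu I_\theta(x)-b\tau$. Consequently, by (12),
$$\text{the density of }\tau\text{ is at most }CB_k\,e^{b\tau}\quad\text{for }|\tau|\le\delta\nu. \tag{13}$$
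On the event $\tau<W$, the inequality $\mathbb 1_{\{\tau<W\}}\le\min(1,e^{2b(W-\tau)})$ improves this bound to $CB_ke^{-b|\tau|}$. By dominated convergence, the probability is equivalent to
$$\frac{\nu^{k-3/2}\,D\,e^{-\nu I_\theta(x)}}{\sqrt{2\pi}\,(k-1)!\;b}\;p_k^k\prod_{i<k}p_i\big(\psi(\theta_i)-x\big)^2\;N_1\;\mathbb E_1e^{bW}.$$
Again (9)–(11) give the result.

*Proof of (c).* In both computations, the region $|\tau|>L$ carries a fraction of the total that vanishes as $L\to\infty$. By Hölder's inequality, so does any event whose probability vanishes under the reference laws of $l'$ and $t$. The listed properties hold under those laws, and $\nu(T_k-x)=(\tau-x\zeta/c)/(1+\zeta/n)$. ∎

**Theorem 2.** *Consider a fixed number $K\ge1$ of sources whose SNRs converge in $(\sqrt{c_\infty},\infty)$. Suppose that the thresholds $x_1,\dots,x_{K+1}$ of the penalty converge to a common point of the limiting interval $(x^+,\psi(\theta_K))$. Then*
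$$\mathbb P(\hat K>K)\sim A_{K+1}(x_{K+1})\prod_{i\le K}\rho(\theta_i),\qquad \mathbb P(\hat K<K)\sim B_K(x_K;\theta_1,\dots,\theta_K),$$
*where the constants are those of the tests $K+1$ and $K$ respectively. The first formula also holds for $K=0$, for any finite limit above $\lim x^+$.*

*Proof:* Overestimation requires test $K+1$ to succeed. Given this event, the earlier tests succeed with probability tending to one, by Proposition 1(c). So Proposition 1(a) with $S=0$ gives the first formula.

Underestimation means that some test $j\le K$ fails. For $j<K$ we have $\hat\sigma_j^2\le\hat\sigma_K^2+K\hat\lambda_j/(M-K)$. Outside a negligible event, such a failure therefore forces $l_{K-1}\le x_K+\delta$. By Lemma 2, this has probability at most $N^Ce^{-2\nu I_{\theta_K}(x_K+\delta)}$, which is $o(B_K)$ for small $\delta$. Proposition 1(b) handles $j=K$. ∎

Both probabilities are summable in $N$, so Theorem 2 contains the consistency theorem of [2]. It applies to the AIC whenever $\psi(\theta_K)-\log\psi(\theta_K)>1+2c$ in the limit.

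### B. The optimal test

Fix $\theta>\sqrt{c_\infty}$. Let $\mathcal H_j$ be the set of all models with exactly $j$ sources, each of SNR at least $\theta$. The noise power and the steering vectors are arbitrary, and the SNRs have no upper bound. For a test of $\mathcal H_{k-1}$ against $\mathcal H_k$, let $\alpha$ and $\beta$ be the suprema of its error probability over $\mathcal H_{k-1}$ and $\mathcal H_k$ respectively. Put
$$B_k(x)=B_k(x;\theta,\dots,\theta),\qquad s=\frac b{a+b},\qquad \kappa=\exp\Big(-\frac{s(1-s)}2\gamma(u)\Big)<1 .$$
The *corrected test* is $T_k\ge x+S^*/\nu$, where
$$S^*=\frac{\Xi-\frac32\gamma(u)-\sum_{i<k}\gamma(\hat\theta_i)}{a+b}+\frac1a\sum_{i<k}\log\frac{\rho(\hat\theta_i)}{\rho(\theta)}$$
and $\hat\theta_i\ge\theta$ is defined by $\psi(\hat\theta_i)=\max(\hat\lambda_i/\hat\sigma_k^2,\psi(\theta))$. The first term uses the shape of the noise spectrum. The second compensates for the power of the sources already detected.

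**Theorem 3.** *Fix $k\ge1$, and let $x=\psi(u)$ with $u\to u_\infty\in(\sqrt{c_\infty},\theta)$.*

*(i) The LP test $T_k\ge x$ has $\alpha\sim A_k(x)$ and $\beta\sim B_k(x)$.*

*(ii) The corrected test has $\alpha\sim\alpha^*:=\kappa\rho(\theta)^{k-1}A_k(x)$ and $\beta\sim\beta^*:=\kappa B_k(x)$.*

*(iii) Every sequence of tests based on $\mathbf Y$ with $\alpha\le(1+o(1))\alpha^*$ has $\beta\ge(1-o(1))\beta^*$.*

*Proof of (i) and (ii):* By extracting subsequences, it suffices to consider SNRs converging in $[\theta,\infty]$.

For $\alpha$, use Proposition 1(a). With $S=0$, the supremum of $\prod\rho(\theta_i)$ is one. With $S=S^*$,
$$\mathbb Ee^{-aS_2}=e^{-(1-s)\gamma(u)/2+(1-s)^2\gamma(u)/2}\prod_{i<k}\frac{\rho(\theta)}{\rho(\theta_i)}=\kappa\prod_{i<k}\frac{\rho(\theta)}{\rho(\theta_i)}.$$

For $\beta$, suppose first that all SNRs tend to $\theta$. With $S=S^*$ we have $\mathbb Ee^{bS_1}\sim e^{-s\gamma(u)/2+s^2\gamma(u)/2}=\kappa$. Since $D\le1$ and $I_{\theta_k}(x)\ge I_\theta(x)$, Proposition 1(b) gives the upper bounds. They are attained when all SNRs equal $\theta$.

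Suppose now that $\lim\theta_1>\theta$. By (8), the conditional probability of a miss given $(l',y)$ is at most $Ce^{-2b\tau}$ when $y\ge x-\delta$. Up to a negligible term, the miss probability is thus at most
$$C\,\mathbb E\big[\min(1,e^{-2b\tau})\,\mathbb 1_{\{y\le x+\delta\}}\big].$$
The integrand is nonincreasing in $y$, so we may lower the SNRs to $(\theta+\epsilon,\theta,\dots,\theta)$ with $\epsilon$ small. By (13) and Lemma 2, the expectation is then $O(B_k(x;\theta+\epsilon,\theta,\dots,\theta))$. This is $o(B_k(x))$: for $k\ge2$ because $D=O(1/\nu)$, and for $k=1$ because the exponent is strictly larger.

*Proof of (iii):* Keep only the models whose SNRs all equal $\theta$. By the Hunt–Stein theorem [17, Sec. 8.5], any test can be replaced, without increasing either worst-case error, by one that is invariant under scaling and under unitary transformations on both sides of $\mathbf Y$. Such a test depends only on the eigenvalues up to scale.

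Normalize the eigenvalues by $\hat\sigma_k^2$, so that $y=T_k$. Let $\mathbb P'$ and $\mathbb P$ be their laws with $k-1$ and $k$ sources, and let $\mathcal L=d\mathbb P/d\mathbb P'$. With $j$ equal sources and $p=1/(1+\theta)$, the density (6) of the full vector $l$ is proportional to
$$\frac{\Delta(l)^2\prod_il_i^{N-M}}{\prod_{i\le j<m}(l_i-l_m)}\,e^{-\nu H_j}R,\qquad H_j=p\sum_{i\le j}l_i+\sum_{i>j}l_i .$$
Evaluate it at $zl$ and integrate against $z^{M-1}dz$. Apart from $R$, this is a Gamma integral of shape $m_j=MN-j(M-j)$. On the configurations described in Proposition 1(c), it concentrates at $z=1$, where $R\to1$. Since $R\le1$ everywhere, on these configurations
$$\log\mathcal L=\text{const}+m_{k-1}\log H_{k-1}-m_k\log H_k+\sum_{i<k}\log(l_i-y)-\sum_m\log(y-t_m)+o(1).$$

Here $\sum t_m=n$. The function $m_{k-1}\log H_{k-1}-m_k\log H_k$ has derivative $O(1)$ in each $l_i$, $i<k$, and derivative $\nu(1-p)+O(1)$ in $y$. By (2), the last sum is a constant plus $\Xi+\nu(y-x)c/(u+c)+o(1)$. Finally, $1-p-c/(u+c)=a+b$. With $Z=\nu(T_k-x)-S^*$, we obtain
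$$\mathcal L=C_N\exp\big((a+b)Z+o(1)\big) \tag{14}$$
for a deterministic $C_N$. By Proposition 1(c), this holds in probability under both $\mathbb P'(\cdot\mid Z\ge0)$ and $\mathbb P(\cdot\mid Z<0)$. Hence every test satisfies
$$C_N\alpha+\beta\ \ge\ \int\min(C_N\,d\mathbb P',d\mathbb P)\ \ge\ (1-o(1))(C_N\alpha^*+\beta^*). \tag{15}$$

Proposition 1, applied to $S^*+1$, gives $\mathbb P'(0\le Z<1)\sim(1-e^{-a})\alpha^*$ and $\mathbb P(Z<1)\sim e^b\beta^*$. Together with (14), this shows that $C_N\alpha^*=O(\beta^*)$. So (15) implies (iii). ∎

### C. The minimax misdetection probability

Fix $K\ge1$. The *risk* of an estimator is the supremum of its misdetection probability over $\mathcal H_0\cup\dots\cup\mathcal H_K$. Let $\mathcal R_N^{\rm LP}$ be the infimum of the risk over all deterministic penalties, and $\mathcal R_N^*$ its infimum over all estimators.

On $(x^+,\psi(\theta))$, $I_0$ increases from zero and $I_\theta$ decreases to zero. They cross at a unique point $x_*$, with common value $\mathcal E$.

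**Theorem 4.** *Fix $K\ge1$ and $\theta>\sqrt{c_\infty}$, and evaluate all constants at $k=K$ and $x=x_*$. Then*
$$\mathcal R_N^{\rm LP}\sim A_K(x_*)^s\,B_K(x_*)^{1-s},\qquad \mathcal R_N^*\sim\kappa\,\rho(\theta)^{s(K-1)}\,\mathcal R_N^{\rm LP}.$$
*Both have order $\nu^{(1-s)(K-3/2)-s}e^{-\nu\mathcal E}$, and $\mathcal R_N^{\rm LP}/\mathcal R_N^*$ converges to a limit larger than one. The risk $\mathcal R_N^*$ is attained asymptotically by an LP estimator whose last test is replaced by the corrected test.*

*Proof:* Moving the threshold from $x_*$ to $x_*+\tau/\nu$, with $\tau=O(\log N)$, multiplies $A_k$ by $(1+o(1))e^{-a\tau}$ and $B_k$ by $(1+o(1))e^{b\tau}$. By Theorem 3, the two errors of the LP test are balanced at
$$x_k=x_*+\frac1{\nu(a+b)}\log\frac{A_k(x_*)}{B_k(x_*)}, \tag{16}$$
where both are equivalent to $A_k^sB_k^{1-s}$. For the corrected test, replace $A_k$ by $\rho(\theta)^{k-1}A_k$ in (16). Both of its errors are then equivalent to $\kappa\rho(\theta)^{s(k-1)}A_k^sB_k^{1-s}$.

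*Lower bounds.* An LP estimator errs under $\mathcal H_{K-1}$ whenever its $K$-th test succeeds, and under $\mathcal H_K$ whenever that test fails. Its threshold lies on one side of (16), so one of these two errors is at least $(1-o(1))A_K^sB_K^{1-s}$. For an arbitrary estimator $\tilde K$, apply Theorem 3(iii) to the test $\tilde K\ge K$, at the balanced threshold of the corrected test.

*Upper bounds.* For each $k<K$, use the LP test with threshold (16), computed with its own $(n,\nu)$. At step $K$, use the balanced LP test or the balanced corrected test, and then stop.

The quantities $\mathcal E$ and $s$ are smooth in $c$. So between two values of $k$, $\nu\mathcal E$ changes by $O(1)$ and $s$ by $O(1/N)$. The errors of a step $k<K$ are therefore smaller than those of step $K$ by a factor $O(\nu^{-(1-s)})$.

Under $\mathcal H_j$, a misdetection requires a success of test $j+1$, a failure of test $j$, or a failure of an earlier test. As in the proof of Theorem 2, the last event forces $l_{j-1}\le x_*+\delta$ outside a negligible event. By monotonicity in the SNRs and Lemma 2, it is exponentially rarer than $e^{-\nu\mathcal E}$, uniformly over $\mathcal H_j$. Hence the risk is equivalent to the balanced error of step $K$. ∎

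The lower bound on $\mathcal R_N^{\rm LP}$ uses only the comparison of $\hat J_N(K-1)$ with $\hat J_N(K)$. It therefore also holds for the global maximizer of $\hat J_N$.

## V. Numerical examples

We evaluate the limiting constants for the ratio $c_\infty=0.5$ and the weakest SNR $\theta=\sqrt{0.5}+0.3$ used in [2]. These values come from the formulas, not from simulations, and our theorems give no rate for the $o(1)$ terms.

The crossing point has $u\approx0.845$ and $x_*\approx2.937$. It gives
$$\mathcal E\approx1.3\times10^{-3},\qquad s\approx0.337,\qquad 1/\kappa\approx1.06,\qquad \rho(\theta)\approx0.50 .$$
For $K=3$, both risks carry a polynomial factor of about $N^{0.66}$, which the error exponent alone misses. The loss of the best deterministic penalty is as follows.

| Maximal number of sources $K$ | 1 | 3 | 10 |
|---|---|---|---|
| $\lim\mathcal R_N^{\rm LP}/\mathcal R_N^*$ | 1.06 | 1.7 | 8.5 |

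Each additional source multiplies the loss by $\rho(\theta)^{-s}\approx1.26$.
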